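# Directed Chain SDEs Have the Generative Power of Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed chain GAN generates a time series by passing a path through many copies of one SDE, without a hidden state. We determine which laws it can generate at polynomial cost, in a fixed dimension, on a unit time interval, with unit additive noise and a deterministic start. Consider an Itô process whose drift is computed from its past and from random bits by a Boolean circuit of size $s$. Up to total variation $\epsilon$ on path space, it solves a directed chain SDE whose time-dependent drift has sup norm, Lipschitz constant and ReLU size polynomial in $s/\epsilon$. Conversely, every directed chain SDE with bounded Lipschitz drift is close to such a process, again at polynomial cost. We also prove an exponential separation from elliptic Neural SDEs. A scalar chain with polynomial constants generates a series that repeats $n$ random bits. A Neural SDE of hidden dimension $D$, with Lipschitz constant, inverse noise level and mean state size at most $L$, needs $D\log(nL)$ of order $n$ to do so. For this series and polynomial constants, the chain needs $n$ steps, up to a logarithmic factor, to give an accurate sample independent of its input.

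## 1 INTRODUCTION

A generator of time series has to remember what it has already produced. Neural SDEs (Kidger et al., 2021) keep this memory in a hidden state. Min, Hu and Ichiba (2023) proposed a different design, the directed chain GAN (DC-GAN), built on the directed chain SDEs (DC-SDEs) of Detering et al. (2020). Each node of a chain has the dimension of the data, sees only its current state and that of its predecessor, and uses the same coefficients as every other node. They argued that the neighboring process removes the need for a hidden space, and that the model is at least as expressive as a Neural SDE. Their Theorem 2.1 supports this at the level of one-time marginals, which say nothing about memory.

The question behind these claims is quantitative. Approximation at unlimited cost cannot tell two architectures apart. One wants to know which *path laws* a chain of reasonable size can generate, and whether some of them are out of reach for a Neural SDE of reasonable size. We answer both questions.

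**Contribution.** Throughout, the dimension is fixed, the noise is additive, the start is deterministic, and the drift may depend on time.

- We prove that the Lipschitz constant of a DC-SDE is polynomially equivalent to the circuit complexity of its law, with errors measured in total variation on path space (Theorem 2.1). This holds already in dimension one.
- Consequently, a DC-SDE reproduces the sampled values of any efficient finite-precision generator with polynomial overhead. This includes discretized Neural SDEs of any hidden dimension (Corollary 4.1).
- The reverse simulation has exponential cost for uniformly elliptic Neural SDEs of fixed hidden dimension. On the same example we find the number of steps along the chain needed for accuracy and independence, up to a logarithm (Theorem 4.1).
- We show that a small one-step training loss does not, by itself, certify the law generated after many steps (Proposition 3.1).

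**Related Literature.** Well-posedness of DC-SDEs and factorial convergence of their Picard iteration are due to Detering et al. (2020) and Ichiba and Min (2022). Min et al. (2023) use this convergence to remove dependence on the data. Lemma A.1 is a version of that estimate.

For Neural SDEs, Tzen and Raginsky (2019) study efficient approximation of terminal laws, and Kwossek et al. (2025) approximate Markovian SDEs. Kratsios et al. (2026) show that Markovian schemes of bounded state dimension form a meagre set of processes, and propose an architecture with direct access to past Brownian samples. These works do not treat the distributional constraint of a DC-SDE.

The principle that noise limits the memory of a finite-dimensional system appears in Maass and Orponen (1998) and Braverman et al. (2015). Our lower bound applies it to path laws, using the rectangle method of communication complexity (Kushilevitz and Nisan, 1997) and coupling by change of measure (Arnaudon et al., 2006). Liu (2025) simulates counter machines by a noisy SDE whose coordinates hold the counters. Gács (2001) computes with a one-dimensional noisy automaton at a fixed noise level. We do not need his error correction, since our drift may grow polynomially.

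Two further ingredients have known origins. Mixtures of Brownian bridges were used for generation by Peluchetti (2021), and for time series by Guo et al. (2026). A process can track a Brownian motion and still be Brownian in its own filtration. This is a form of Burke's theorem (O'Connell and Yor, 2001) and an instance of intertwining (Rogers and Pitman, 1981; Pal and Shkolnikov, 2013). We need a quantitative version that starts from independent particles and accepts non-Markovian inputs.

## 2 DIRECTED CHAIN SDEs AND CIRCUITS

Fix $N\ge1$ and let $\mathcal C=C([0,1];\mathbb R^N)$. The letter $C$ denotes constants depending only on $N$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

### 2.1 Directed Chain SDEs (DC-SDEs)

Let $\mathcal B_L$ be the set of drifts $b:[0,1]\times\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ with $|b|\le L$ that are $L$-Lipschitz in each of the three arguments.

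**Definition 2.1 (DC-SDEs).** For $y\in\mathcal C$, let $K_b(y,\cdot)$ be the law of the solution of
$$dX_t=b(t,X_t,y_t)\,dt+dB_t,\qquad X_0=0,\tag{1}$$
where $B$ is a standard Brownian motion. The *DC-SDE law* $\nu_b$ is the unique law with $\nu_bK_b=\nu_b$.

Thus $\nu_b$ is the law of $X$ when $y$ is replaced by a process $\tilde X$ that is independent of $B$ and satisfies $\mathrm{Law}(\tilde X)=\mathrm{Law}(X)$. Walking $q$ steps along the chain from a data path $y$ produces a sample of $K_b^q(y,\cdot)$.

**Problem 2.1 (Efficient expressivity).** Which laws are close to $\nu_b$ for some $b\in\mathcal B_L$ with $L$ of polynomial size?

### 2.2 Circuit SDEs

Let $\mathbb D_r$ be the grid $2^{-r}\mathbb Z^N\cap[-2^r,2^r]^N$. Let $[x]\in\mathbb D_r$ be obtained by rounding each coordinate of $x$ down and clipping it. Circuits are Boolean with fan-in two, and their inputs count as gates.

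**Definition 2.2 (Circuit SDEs).** Let $n,2^r\le s$ and $t_k=k/n$. A *circuit SDE of size $s$* is
$$dX_t=\beta_k\big(\omega,[X_{t_1}],\dots,[X_{t_k}]\big)\,dt+dB_t,\quad t_k\le t<t_{k+1},\qquad X_0=0.\tag{2}$$
Here $\omega$ is a string of fair bits independent of $B$. The functions $\beta_0,\dots,\beta_{n-1}$ take values in $\mathbb D_r$ and are computed by circuits with at most $s$ gates in total. We write $\mathcal S_s$ for the set of laws of such processes.

The drift in (2) may use latent variables and the whole observed past in any efficiently computable way. The drift in (1) sees two points of $\mathbb R^N$. Nevertheless, the two classes have the same power.

**Theorem 2.1.** *There is $C=C(N)$ such that the following holds for all $s,L\ge2$ and $0<\epsilon\le1/2$.*

*(a) Let $\mu\in\mathcal S_s$ and $M=(s/\epsilon)^C$. There is $b\in\mathcal B_M$, given by a ReLU network with at most $M$ units, such that*
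$$\|K_b^q(y,\cdot)-\mu\|\le\epsilon\qquad\text{for all }y\in\mathcal C\text{ and }q\ge M.$$
*In particular, $\|\nu_b-\mu\|\le\epsilon$.*

*(b) For every $b\in\mathcal B_L$ there is $\mu\in\mathcal S_{(L/\epsilon)^C}$ with $\|\nu_b-\mu\|\le\epsilon$.*

Part (a) is uniform in the input. Hence for data of any law $\nu$, the joint law of the data and the generated path is within $\epsilon$ of $\nu\otimes\mu$. The proofs are in Appendices B.1–B.4.

## 3 PROPOSED CONSTRUCTION

### 3.1 Generator

We outline the drift of Theorem 2.1(a). A single node can store only logarithmically many bits. The memory must therefore be spread over many nodes, although all of them obey the same equation.

**Recruiting Phase.** Shortly after time zero, a node whose noise happens to be unusually large moves to a distant well and becomes a *leader*. It then ignores its input. The next nodes are drawn one by one into wells that record their distance from the leader. Leaders are rare, so most nodes are not recruited.

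**Computing Phase.** Each recruited node plays one gate of a circuit, and the sign of its initial noise supplies a random bit. A scalar diffusion cannot permute its wells, because its flow preserves order. We therefore use only one operation, which keeps the leading digits of the position and overwrites the rest. The circuit samples a coarse skeleton of the target path. The first node after the team joins the skeleton points by Brownian bridges.

**Copying Phase.** The team members look nothing like the target, so the sample must be passed through a much longer run of ordinary nodes. Plain tracking is not enough, since errors are measured in total variation and add up along the run. We use the coupling
$$c_i(t,x,y)=\frac{\Lambda_t}{\ell}\sin\frac{y_i-x_i}{\ell},\qquad i=1,\dots,N,\tag{3}$$
with a small period and a strength $\Lambda_t$ that rises from zero. By a Burke-type identity, this drift is almost invisible in the law of the node that it drives.

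The order of these phases matters for the polynomial bound. The team produces only the skeleton, so its size does not depend on the precision later required for copying.

### 3.2 Discriminator

DC-GAN training feeds the data law $\mu'$ through one node and compares $\mu'K_b$ with $\mu'$. Most of our nodes copy whatever they receive, which has the following consequence.

**Proposition 3.1.** *The drift in Theorem 2.1(a) can be chosen so that also $\|\mu'K_b-\mu'\|\le\epsilon$ for every $\mu'\in\mathcal S_s$.*

So, given any data law $\mu'\in\mathcal S_s$ and any other law $\mu\in\mathcal S_s$, some polynomial-size generator passes the one-step test on $\mu'$ against all bounded discriminators, and then converges to a law near $\mu$. A guarantee for the generated data must either test many steps or compare the loss with the size of the drift.

## 4 EXAMPLES

### 4.1 Example 1: Arbitrary Samplers

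**Corollary 4.1.** *Let $(z_1,\dots,z_n)\in\mathbb D_r^n$ be the output of a circuit with at most $s$ gates on fair random bits, where $n,2^r\le s$. For $0<\epsilon\le 1/2$ there are $b\in\mathcal B_{(s/\epsilon)^C}$ and a coupling with $X\sim\nu_b$ such that $\max_k|X_{k/n}-z_k|\le\epsilon$ with probability at least $1-\epsilon$.*

A finite-precision sampler with rounded output is such a circuit, of size polynomial in its running time. This applies to Neural SDEs, recurrent networks and transformers. The hidden dimension enters only through $s$, and the chain keeps dimension $N$. See Appendix B.5.

### 4.2 Example 2: The Echo Process

Let $N=1$ and divide $[0,1]$ into $2n+1$ equal intervals. Draw fair signs $\omega_1,\dots,\omega_n$. The *echo law* $\mu_n$ is Brownian motion with drift $4n\omega_k$ on the $k$th and the $(n+1+k)$th intervals, and no drift on the middle one. A path displays $n$ random bits, pauses, and repeats them.

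An *elliptic Neural SDE with parameters $(D,L)$* is a process $X_t=g(t,H_t)$, where $g$ is Borel and
$$dH_t=f(t,H_t)\,dt+\sigma(t,H_t)\,dW_t,\qquad H_t\in\mathbb R^D.$$
We require $H_0$ to be independent of $W$. The coefficients are Borel, locally bounded and $L$-Lipschitz in the state, using the Frobenius norm for $\sigma$. Finally, $\sigma\sigma^\top\succeq L^{-2}I$ and $\sup_t\mathbb E|H_t|\le L$.

**Theorem 4.1.** *Let $n,L\ge2$ and $0<\epsilon\le1/2$.*

*(a) There is $b\in\mathcal B_{(n/\epsilon)^C}$ with $\|K_b^q(y,\cdot)-\mu_n\|\le\epsilon$ for all $y$ and all $q\ge Cn\epsilon^{-1}\log\epsilon^{-1}$.*

*(b) Every elliptic Neural SDE with parameters $(D,L)$ satisfies*
$$\|\mathrm{Law}(X)-\mu_n\|\ge1-\frac3n-(3nL)^{3D/2}\,2^{-n/2}.$$
*This holds already for the values at the times $k/(2n+1)$.*

*(c) For every $b\in\mathcal B_L$, every input $y$ and every $q\ge1$,*
$$\|K_b^q(y,\cdot)-\mu_n\|\ge1-\frac3n-(6nqL)^{3q/2}\,2^{-n/2}.$$

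For fixed $D$, a Neural SDE therefore needs $L$ exponential in $n$. For fixed $\epsilon$ and polynomial $L$, order $n$ steps along the chain suffice and order $n/\log n$ are necessary. Integrating (c) over $y$ gives the same lower bound for the distance between the input–output law and $\mu_n\otimes\mu_n$ when the input is real data. Thus a fixed number of steps, such as the choice $q=10$ in Min et al. (2023), cannot give both accuracy and independence on this family with polynomial constants. See Appendix B.6.

## 5 Conclusion

In the setting of Definition 2.1, DC-SDEs with polynomial Lipschitz constants approximate exactly the same path laws as polynomial-size circuit SDEs. The length of the chain supplies the memory that a Neural SDE must obtain from its dimension.

The results concern representation, and do not show that training finds these drifts. The polynomial exponents are not optimized. The lower bound for Neural SDEs uses ellipticity and the bound on the state, and we claim nothing for noiseless hidden coordinates in exact arithmetic. Random initial conditions, multiplicative noise and time-independent drifts are not covered by Theorem 2.1.

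## A Preliminaries on Directed Chain SDEs

A quantity is *polynomial* if it is bounded by a power, depending only on $N$, of the size parameter divided by the accuracy. It suffices to prove the upper bounds with error $C\epsilon$ for small $\epsilon$. We use three standard facts.

**(F1)** Let $P,P'$ be the laws of two SDEs with unit noise, the same start, and progressive drifts $\alpha,\alpha'$ of at most linear growth. Girsanov's theorem and Pinsker's inequality give $\|P-P'\|^2\le\frac14\mathbb E_P\int|\alpha_t-\alpha'_t|^2dt$.

**(F2)** A real Gaussian variable of variance $v$, taken modulo $\kappa$, has a density within $v^{-1/2}$ of $1/\kappa$. In particular, it lies within $\rho$ of $\kappa\mathbb Z$ with probability at most $2\rho(\kappa^{-1}+v^{-1/2})$.

**(F3)** Every Boolean function of $k$ bits has a circuit with $C2^k$ gates. We call such a circuit a *table*.

**Lemma A.1.** *For $b\in\mathcal B_L$ and $q\ge2$, we have $\|K_b^q(y,\cdot)-K_b^q(y',\cdot)\|\le e^LL^q/(q-2)!$.*

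*Proof.* Drive two chains with the same noises, and let $D_j(t)$ be the distance between their $j$th nodes. Then $D_1\le2L$, and Gronwall's inequality gives
$$D_j(t)\le L\int_0^te^{L(t-u)}D_{j-1}(u)\,du .$$
Hence $D_j(t)\le2Le^{Lt}(Lt)^{j-1}/(j-1)!$. Apply (F1) to the last node, conditionally on its input. ∎

A power of $K_b$ is thus a strict contraction, which gives existence and uniqueness of $\nu_b$. Also $\|K_b^q(y,\cdot)-\nu_b\|\le\epsilon$ for $q\ge C(L+\log\epsilon^{-1})$.

**Lemma A.2.** *Consider the recursion in $\mathbb R^D$*
$$z_0=0,\qquad z_{k+1}=z_k+\lambda\,\alpha_k(\omega,[z_1],\dots,[z_k])+\sqrt\lambda\,G_{k+1},\qquad k<n,$$
*with independent standard Gaussian vectors $G_k$. Suppose that $D,n,2^r\le S$, that $1/S\le\lambda\le2$, and that the grid-valued $\alpha_k$ are computed with $S$ gates. For $0<\eta\le1/2$, a circuit with $(S/\eta)^C$ gates on fair bits outputs $\hat z_1,\dots,\hat z_n$, using $C\log(S/\eta)$ bits per coordinate, with the following property. Under a suitable coupling, with probability at least $1-\eta$,*
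$$|\hat z_k-z_k|_\infty\le\eta\quad\text{and}\quad[\hat z_k]=[z_k]\qquad\text{for all }k.$$

*Proof.* Let $\kappa$ be a small power of two. Write each Gaussian coordinate as $\Phi^{-1}(U)$ with $U$ uniform, and replace $U$ by the midpoint of its dyadic cell of length $\kappa^2$. Since $(\Phi^{-1})'(u)\le C/\min(u,1-u)$, the error is at most $C\kappa$, except with probability $4\kappa$.

Run the recursion with these values, rounding each increment to $\kappa\mathbb Z$. Each coordinate of an increment is a table in $C\log(S/\kappa)$ bits, and the increments are summed exactly.

As long as the earlier roundings $[\hat z_j]$ and $[z_j]$ agree, the errors only add, so $|\hat z_k-z_k|_\infty\le Cn\kappa$. A first disagreement requires a coordinate of $z_k$ within $Cn\kappa$ of $2^{-r}\mathbb Z$. By (F2), the total failure probability is at most $CS^4\kappa$. Take $\kappa$ of order $\eta/(CS^4)$. ∎

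## B Additional Theorems and Proofs

### B.1 Reduction to Modulated Diffusions

Information moves only down the chain, so the computing nodes cannot observe the path that they generate. We first remove the feedback from (2).

**Definition B.1.** An *$(m,S)$-modulated law* is the law of
$$dX_t=v(t,X_t,z_k)\,dt+dB_t,\quad t_k\le t<t_{k+1},\qquad X_0=0,$$
where $t_k=k/n$. The words $z_0,\dots,z_{n-1}\in\{0,1\}^w$ are output by a circuit with $m$ gates, on fair bits independent of $B$. We require $w\ge3$ and $n,m,2^w\le S$. On each time interval, each $v(\cdot,\cdot,z)$ is bounded by $S$ and $S$-Lipschitz.

**Lemma B.1.** *Every $\mu\in\mathcal S_s$ is within $\epsilon$ of an $(m,S)$-modulated law with $S\le(s/\epsilon)^C$.*

*Proof.* Let $X$ solve (2). Fix $0<\sigma<1$ and put $\lambda=1/n+\sigma^2$. With independent standard Gaussians $G_k$, define
$$\zeta_0=0,\qquad\zeta_{k+1}=X_{t_{k+1}}+\sigma^2\beta_k+\sigma G_{k+1}.$$
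Given $\omega$, the path up to $t_k$ and $\zeta_1,\dots,\zeta_k$, the variable $\zeta_{k+1}$ has law $\mathcal N(X_{t_k}+\lambda\beta_k,\lambda I)$. It can be viewed as the value at time $t_{k+1}+\sigma^2$ of a Brownian motion with constant drift $\beta_k$. Given $\zeta_{k+1}$ as well, $X$ on $[t_k,t_{k+1}]$ is therefore part of a Brownian bridge:
$$dX_t=\frac{\zeta_{k+1}-X_t}{t_{k+1}+\sigma^2-t}\,dt+dB'_t.\tag{4}$$

Keep (4), but draw $\zeta_{k+1}$ from
$$\mathcal N\big(\zeta_k+\lambda\beta_k(\omega,[\zeta_1],\dots,[\zeta_k]),\ \lambda I\big).$$
The distance between the old and new joint laws is at most the sum over $k$ of the distances between these kernels, averaged under the old law. This sum is at most
$$\sum_{k<n}\Big(\mathbb P\big(\exists j\le k:[\zeta_j]\ne[X_{t_j}]\big)+\lambda^{-1/2}\,\mathbb E|\zeta_k-X_{t_k}|\Big).$$
We have $\mathbb E|\zeta_k-X_{t_k}|\le Cs\sigma$. Markov's inequality at level $\sqrt\sigma$ and (F2) give $\mathbb P([\zeta_j]\ne[X_{t_j}])\le Cs\sqrt\sigma$. The sum is thus at most $Cs^3\sqrt\sigma$. Take $\sigma=(\epsilon/s^3)^2$.

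Under the new law, $\zeta$ is independent of $B'$ and is a recursion as in Lemma A.2. Replace it by $\hat\zeta$ with accuracy $\epsilon\sigma^2$. By (F1), this costs $C\epsilon$.

All values of $\hat\zeta$ lie in a cube $[-R_1,R_1]^N$ with $R_1$ polynomial. Each coordinate of the drift (4) points inward outside $[-R_1,R_1]$, so $|X|_\infty\le R_1+2\sup|B'|_\infty$. Clipping $X_t$ in the drift at level $R_1+1/\epsilon$ therefore costs $C\epsilon$. The resulting drift is bounded and Lipschitz with polynomial constants. Take $z_k$ to be the binary code of $\hat\zeta_{k+1}$. ∎

### B.2 The Copying Lemma

Let $\mathbb W$ be Wiener measure and let $\delta>0$. Let $A$ be an event determined by the path on $[0,\delta/2]$, with $\mathbb W(A)\ge1/2$. For $\mu\in\mathcal S_s$, define $\mu^A$ by switching off the drift in (2) on $[0,2\delta]$ and conditioning on $A$. By (F1),
$$\|\mu^A-\mu\|\le\mathbb W(A^c)+Cs\sqrt\delta.\tag{5}$$
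Let $K_c^A$ be the kernel of (1) with drift $c$ and with the noise conditioned on $A$.

**Lemma B.2.** *Let $s\ge2$, $0<\eta\le1/2$ and $1/\delta=\lceil(s/\eta)^6\rceil$. There is $c\in\mathcal B_{(s/\eta)^C}$, vanishing for $t\le\delta$, such that*
$$\|\mu^AK_c^A-\mu^A\|\le C\eta$$
*for all $\mu\in\mathcal S_s$ and all $A$ as above.*

*Proof.* Put $\Lambda=C_1(s/\eta)^2$, with $C_1$ large, and $\ell=\eta\sqrt\delta/\Lambda$. Let $\Lambda_t$ be smooth, equal to $0$ on $[0,\delta]$ and to $\Lambda$ on $[2\delta,1]$, with $0\le\dot\Lambda_t\le2\Lambda/\delta$. Define $c$ by (3). Its constants are polynomial.

On the circle $\mathbb T=\mathbb R/2\pi\ell\mathbb Z$, let $\phi_t$ be the probability density proportional to $\exp(\Lambda_t\cos(z/\ell))$. Put
$$\psi_t=(\log\phi_t)',\qquad u_t(z)=\frac1{\phi_t(z)}\int_z^{\pi\ell}\partial_t\phi_t .$$
Then $c_i=\psi_t(x_i-y_i)$ and $\partial_t\phi+(u\phi)'=0$. The function $u_t$ is smooth, periodic and odd, and it vanishes for $t\notin[\delta,2\delta]$. Since $|\partial_t\phi|\le2\dot\Lambda_t\phi$ and $\phi_t$ decreases on $[0,\pi\ell]$, we have $|u_t|\le2\pi\ell\dot\Lambda_t$. Hence
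$$\int_0^1\sup_z|u_t(z)|^2dt\le C\eta^2.\tag{6}$$

*Step 1: a pair with an exactly Brownian output.* Define a law $Q$ for $(X,Y)$ as follows. On $[0,\delta]$, take two independent Brownian motions conditioned on $A$. Reweight the law of $Y$ by a function of $Y_\delta$ so that $Y_\delta$ is uniform modulo $2\pi\ell$. By (F2), applied to the increment on $[\delta/2,\delta]$, this changes the law by at most $C\ell/\sqrt\delta\le C\eta$. After time $\delta$, put $Z=X-Y \bmod 2\pi\ell$ and let, in each coordinate,
$$dX=\psi_t(Z)\,dt+dB,\qquad dY=-u_t(Z)\,dt+dW,$$
with independent Brownian motions $B$ and $W$.

We claim that under $Q$ the path $X$ has law $\mathbb W(\cdot\mid A)$, and each coordinate of $Z_t$ has density $\phi_t$ for $t\ge\delta$. Given $X|_{[0,\delta]}$, the coordinates of $Z_\delta$ are independent and uniform. So it suffices to treat one coordinate.

Fix $t^*>\delta$ and smooth functions $\varphi(t)$ and $g_*(z)$. Let $g$ be the smooth solution on $[\delta,t^*]\times\mathbb T$ of the linear parabolic problem
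$$\partial_tg+g''+(\psi+u+\varphi)g'+\varphi\psi g=0,\qquad g(t^*,\cdot)=g_*.$$
Put $\mathcal E_t=\exp(\int_\delta^t\varphi\,dX-\frac12\int_\delta^t\varphi^2)$. By Itô's formula, $\mathcal E_tg(t,Z_t)$ is a martingale. Using $\psi\phi=\phi'$ and the equation for $\phi$,
$$\frac d{dt}\int_{\mathbb T}g\phi=-\int_{\mathbb T}\big((g'\phi)'+(ug\phi)'+\varphi\,(g\phi)'\big)=0.$$
Therefore
$$\mathbb E_Q\big[\mathcal E_{t^*}g_*(Z_{t^*})\,\big|\,X|_{[0,\delta]}\big]=\int_{\mathbb T} g_*\phi_{t^*}.$$
The choice $g_*=1$ identifies the Laplace functional of the increments of $X$ as Brownian. The choice $\varphi=0$ identifies the law of $Z_{t^*}$. This proves the claim.

*Step 2: the coupling rarely slips.* Say that a *slip* occurs if some coordinate of $Z$ satisfies $|z|\ge\pi\ell/2$ at some time in $[2\delta,1]$. Choose a smooth $\chi:\mathbb T\to[0,1]$ that equals $0$ for $|z|\le\pi\ell/4$ and $1$ for $|z|\ge\pi\ell/2$, with $|\chi''|+|\psi\chi'|\le C\Lambda\ell^{-2}$.

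For $t\ge2\delta$, the set $\{|z|>\pi\ell/4\}$ has $\phi_t$-mass at most $8e^{-\Lambda/5}$, by comparison with $\{|z|\le\pi\ell/8\}$. Itô's formula for $\chi(Z)$, stopped at the first slip, gives
$$Q(\text{slip})\le C\Lambda\ell^{-2}e^{-\Lambda/5}.\tag{7}$$
Without a slip, each coordinate of $X-Y$ changes by at most $\pi\ell$ after time $2\delta$.

*Step 3: inserting the target drift.* By convexity we may fix $\omega$. Then $\mu^A=f\,\mathbb W(\cdot\mid A)$, where, with $t'_k=t_k\vee2\delta$,
$$\log f(x)=\sum_{k<n}\Big(\beta_k\cdot(x_{t_{k+1}}-x_{t'_k})-\tfrac12|\beta_k|^2(t_{k+1}-t'_k)\Big).$$
Consider the probability measures $P=f(Y)\,Q$ and $P'=f(X)\,Q$. By Step 1, the $X$-marginal of $P'$ is $\mu^A$.

Let $P^*$ be the true joint law, with $Y\sim\mu^A$ and $X\sim K_c^A(Y,\cdot)$. By Girsanov's theorem, $P$ and $P^*$ have the same dynamics after $2\delta$. Before that time they differ only through the reweighting and the drift $u$. Thus (6) gives $\|P-P^*\|\le C\eta$. It remains to compare $P$ and $P'$.

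Put $\rho=\eta/s^2$. Each of the following events has $P$-probability at most $C\eta$.

- *A slip occurs.* Use $\mathbb E_Qf(Y)^2\le e^{Ns^2}$, the Cauchy–Schwarz inequality and (7), with $C_1$ large.
- *$|X|$ or $|Y|$ exceeds $\rho$ before time $2\delta$.* On that interval, $X$ under $P$ and $Y$ under $P^*$ are Brownian motions conditioned on $A$, and $\sqrt\delta\le\eta\rho$.
- *A coordinate of some $Y_{t_k}$, $k\ge1$, is within $C\rho$ of $2^{-r}\mathbb Z$.* Under $P^*$ these variables are conditionally Gaussian with variance at least $1/(2s)$, so (F2) applies.

Outside the first two events, $\sup|X-Y|\le C\rho$. Outside all three, $[X_{t_k}]=[Y_{t_k}]$ for all $k$. The same values $\beta_k$ then enter $f(X)$ and $f(Y)$, and
$$|\log f(X)-\log f(Y)|\le Cns\rho\le C\eta.$$
Hence $\|P-P'\|=\mathbb E_P(1-f(X)/f(Y))^+\le C\eta$. Taking $X$-marginals finishes the proof. ∎

### B.3 Proof of Theorem 2.1(a) and Proposition 3.1

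Both statements follow from Lemma B.1 and the next result, applied with $S\ge s$.

**Theorem B.1.** *Let $0<\epsilon\le1/4$, and let $\mu\in\mathcal S_S$ be within $\epsilon$ of an $(m,S)$-modulated law. Put $J=\lceil m\epsilon^{-1}\log\epsilon^{-1}\rceil$ and $M=(S/\epsilon)^C$. There is a ReLU network $b\in\mathcal B_M$ with at most $M$ units such that*
$$\|K_b^q(y,\cdot)-\mu\|\le C\epsilon\quad(y\in\mathcal C,\ q\ge J),\qquad\|\mu'K_b-\mu'\|\le C\epsilon\quad(\mu'\in\mathcal S_S).$$

*Proof.* Let $n,w,v,t_k$ refer to the modulated law. Number the gates $1,\dots,m$ so that each one is an input bit or a function of two earlier gates. Superscript $1$ denotes the first coordinate.

*Step 1: parameters.* Put $p=\epsilon/m$ and $\eta=\epsilon/J$. Take $\delta$ and $c$ from Lemma B.2 for $(S,\eta)$. Put $\tau=\delta/2$ and $\gamma=\eta\sqrt\tau\le1/4$. Define $a$ and $A$ by
$$A=\{|x^1_\tau|\le a\},\qquad\mathbb W(A)=1-p.$$
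Let $n_*=1+m+2m^2+wm$. Let $h$ be the largest number with $h\le\eta\gamma^4/n_*$ such that $1/h$ is a multiple of $2n/\delta$. Divide $[0,1]$ into *rounds* of length $h$. Then $\tau$, $\delta$ and all $t_k$ are endpoints of rounds, and $n_*h\le\tau$.

Call the noise $B$ of a node *good* if:

1. $|B^1_\tau|$ is at distance at least $3\gamma$ from both $0$ and $a$;
2. $|B^1_t-B^1_{t'}|\le\gamma$ whenever $|t-t'|\le n_*h$;
3. $\sup|B|\le1/\eta$.

Each condition fails with probability at most $C\eta$. For the second, use fourth moments on intervals of length $n_*h$.

Put $R=\sqrt N S+\sup|c|+1/\eta$. A *word* is a triple $(\pm,i,d)$ consisting of a sign, a rank $i\in\{1,\dots,m+1\}$ and digits $d\in\{0,1\}^w$. Its position is
$$\mathrm{pos}(\pm,i,d)=\pm\Big(R+4+4(m+1-i)2^w+4\sum_{j=1}^wd_j2^{w-j}\Big).$$
Its *cell* is the closed interval of radius $1$ around this position. Lower ranks lie farther from the origin, and words with the same sign, rank and leading digits are consecutive. All cells lie in $[-R',R']$, where $R'=R+4+4(m+1)2^w$.

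Put $\Theta=h^{-1}\log(2R'/\gamma)$. To *pull to $x^*$* means to use the drift $\Theta(x^*-x^1)$ in the first coordinate and zero in the others. Measuring time from the start of a round,
$$\int_0^te^{-\Theta(t-u)}dB^1_u=e^{-\Theta t}(B^1_t-B^1_0)+\int_0^t\Theta e^{-\Theta(t-u)}(B^1_t-B^1_u)\,du.$$
The right side is an average of increments, so it is at most $\gamma$ in absolute value for good noise. This gives the following pathwise fact.

> **(P)** Suppose that a node with good noise starts a round in $[-R',R']$ and is pulled to $x^*\in[-R',R']$. It stays within $\gamma$ of the segment from its starting point to $x^*$, and ends within $2\gamma$ of $x^*$.

A node *holds* a word if it is within $2\gamma$ of its position at the end of a round. To *keep* a cell means to pull to its center whenever $x^1$ is in that cell, whatever $y$ is.

*Step 2: the drift.* The drift is zero on $[0,\tau]$. The next rounds are as follows.

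- **Election (one round).** The drift is zero if $|x^1|\le a$. Pull to $\mathrm{pos}(\pm,1,0)$ if $a+\gamma\le\pm x^1\le R'$.
- **Recruitment of rank $i$ (one round for each $i=2,\dots,m+1$).** Put $r_i=\mathrm{pos}(+,i,0)$. Keep the cells of ranks below $i$. If $y^1$ is in the cell of $(+,i-1,0)$ or of $(-,i-1,0)$, and $\gamma\le\pm x^1\le r_i+1$, pull to $\pm r_i$. If $|x^1|\le R$ and $|y^1|\le r_i+1$, the drift is zero.

Every later round is either *idle*, meaning that all cells are kept, or a write.

- **Write$(i,j,F)$**, where $i\ge2$ and $F$ is a Boolean function of a word. Keep the cells of ranks other than $i$. For each sign and each prefix $d_1,\dots,d_{j-1}$, let the *block* be the convex hull of the cells of rank $i$ with that sign and prefix. If $x^1$ is in this block and $y^1$ is in the cell of a word $\mathsf w$, pull to
$$\mathrm{pos}\big(\pm,i,(d_1,\dots,d_{j-1},F(\mathsf w),0,\dots,0)\big).$$

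The *value* of a word of rank $g\le m$ is its sign, read as a bit, if gate $g$ is an input. Otherwise it is the function of gate $g$ applied to $(d_1,d_2)$.

To *send* the value of rank $g$ to digit $j$ of rank $i>g$, let ranks $g+1,\dots,i-1$ write digit $3$ in turn, and then let rank $i$ write digit $j$. The first of these writes takes the value of the neighbor's word. The others take its third digit. A send lasts at most $m$ rounds, and it does not change the sign or the first two digits of any intermediate rank.

After recruitment, go through the non-input gates in increasing order. For each one, send its two arguments to its digits $1$ and $2$, in that order. Then send the bits of $z_0$ to digits $1,\dots,w$ of rank $m+1$, in order. All this ends by time $\tau+n_*h\le\delta$. For each $k\ge1$, send the bits of $z_k$ in the same way during $[t_k,t_k+\delta]$. All remaining rounds are idle. Put $\mathcal I=\bigcup_{k<n}[t_k,t_k+\delta]$.

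In all rounds after recruitment, prescribe the drift for $|x^1|\le R$ as follows:

- $c(t,x,y)$ if $|y^1|\le R$;
- zero if the round lies in $\mathcal I$ and $|y^1|\ge R+3$;
- $v(t,x,z)$ if the round does not lie in $\mathcal I$ and $y^1$ is in the cell of $(\pm,m+1,z)$.

In each round, the drift has now been prescribed on finitely many closed sets at mutual distance at least $\gamma$. On each set it is bounded and Lipschitz with polynomial constants. It is therefore Lipschitz on their union, with a polynomial constant. Extend it coordinatewise by McShane's theorem and truncate. We obtain a drift $b_0$ that is bounded by $L_0$ and $L_0$-Lipschitz within each round, with $L_0\ge\sqrt NS$ polynomial.

*Step 3: the law of node $J$.* Run $J$ nodes with drift $b_0$ from an arbitrary input $y$. Call a node a *leader* if its noise is not in $A$, and let $j_0$ be the last leader. Then $1\le j_0\le J-m-1$, except with probability
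$$(1-p)^J+(m+1)p\le3\epsilon.$$
All $J$ noises are good, except with probability $CJ\eta=C\epsilon$.

Suppose both events hold. We follow the nodes from $j_0$ onward, round by round. By pathwise uniqueness, it is enough to check that the paths described stay in the sets where the drift was prescribed.

During the election, node $j_0$ moves to the word $(\pm,1,0)$, by goodness and (P). Its cell is kept from then on, so its behavior does not depend on the earlier nodes.

Until recruitment ends, any later node that has not yet been pulled satisfies $2\gamma\le|x^1|\le a-2\gamma$, with constant sign. In the round for rank $i$, node $j_0+i-1$ sees its neighbor in a cell of rank $i-1$ and moves to $(\pm,i,0)$. Its sign is that of its own $B^1_\tau$. It never exceeds $r_i+1$ in absolute value, so the nodes after it have zero drift.

In a write round, the neighbor of the active node stays in its cell. By (P), the active node stays in its block and ends by holding the required word. Thus the team evaluates the circuit on its signs. Node $j_0+m$ stays in the region $|x^1|\ge R+3$ after recruitment, and it stays in a cell with digits $z_k$ throughout $[t_k+\delta,t_{k+1}]$.

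Define comparison paths using the same noises. Let $\hat X_{j_0+m+1}$ solve the modulated SDE with these words and with its drift switched off on $\mathcal I$. For larger $j$, let $\hat X_j$ solve (1) with drift $c$ and input $\hat X_{j-1}$. These paths are defined whether or not the noises are good. For good noises they stay in $|x^1|\le R$, by the choice of $R$, and so they coincide with the actual nodes.

Now condition only on $j_0$, and not on goodness. The noises after $j_0$ are independent Brownian motions conditioned on $A$. Since $A$ is symmetric, the signs of the team are independent fair bits. They are also independent of the noises after the team.

The law of $\hat X_{j_0+m+1}$ is therefore within $p+S\sqrt{n\delta}$ of the modulated law, by (F1). By (5), it is within $C\epsilon$ of $\mu^A$. Each later comparison node applies $K_c^A$. Kernels do not increase total variation, so Lemma B.2 shows that the law of $\hat X_J$ is within $C\epsilon+CJ\eta$ of $\mu^A$. Altogether,
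$$\|K_{b_0}^J(y,\cdot)-\mu\|\le C\epsilon\qquad\text{for every }y\in\mathcal C.\tag{8}$$

Next, let the input have a law $\mu'\in\mathcal S_S$. It stays in $|y^1|\le R$, except with probability $C\eta$. On that event, a node with good noise in $A$ follows the drift $c$. Hence $\|\mu'K_{b_0}-\mu'K_c^A\|\le p+C\eta$. Lemma B.2 and (5) give
$$\|\mu'K_{b_0}-\mu'\|\le C\epsilon.\tag{9}$$

*Step 4: passing to a network.* Let $R''=\lceil L_0+1/\eta\rceil$, and let $\mathrm{cl}$ denote clipping to the cube $[-R'',R'']^N$. Interpolate $b_0$ linearly on the standard triangulation of $[0,1]\times[-R'',R'']^{2N}$ with mesh $\kappa$, where $1/\kappa$ is an integer. Call the interpolant $b_1$, and put
$$b(t,x,y)=b_1(t,\mathrm{cl}\,x,\mathrm{cl}\,y).$$
Then $|b|\le L_0$, and $b$ is $CL_0/\kappa$-Lipschitz. Each nodal basis function is the positive part of a minimum of $C$ affine functions (Yarotsky, 2018). So $b$ is a ReLU network of size polynomial in $R''/\kappa$.

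On the cube, $|b-b_0|\le CL_0\kappa$, except for times within $\kappa$ of a multiple of $h$. Hence
$$\int_0^1\sup_{\text{cube}}|b-b_0|^2dt\le CL_0^2(\kappa^2+\kappa/h)\le\eta^2$$
for a choice of $\kappa$ with $1/\kappa$ polynomial.

Under either drift, a node leaves the cube with probability at most $C\eta$. Compare $b_0$ with $b_0(t,\mathrm{cl}\,x,y)$ pathwise, and compare the latter with $b$ by (F1). This gives $\|K_b(y,\cdot)-K_{b_0}(y,\cdot)\|\le C\eta$ for every input $y$ that stays in the cube. Since $K_b(y,\cdot)=K_b(\mathrm{cl}\,y,\cdot)$, we obtain
$$\|K_b^J(y,\cdot)-K_{b_0}^J(\mathrm{cl}\,y,\cdot)\|\le CJ\eta=C\epsilon .$$
Thus (8) holds for $b$. So does (9), because $\mu'$ gives mass at most $C\eta$ to paths that leave the cube. Finally, (8) extends to $q\ge J$ by writing $K_b^q=K_b^{q-J}K_b^J$. ∎

### B.4 Proof of Theorem 2.1(b)

Take $q=\lceil C(L+\log\epsilon^{-1})\rceil$, and run $q$ nodes $X_1,\dots,X_q$ from the input $X_0\equiv0$. By Lemma A.1, the law of $X_q$ is within $\epsilon$ of $\nu_b$.

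Let $n=2^r\ge L$. Define a discretized chain by giving node $j$ the drift
$$\big[\,b(t_k,[X_{j,t_k}],[X_{j-1,t_k}])\,\big]\qquad\text{on }[t_k,t_{k+1}).$$
We have $|x-[x]|\le C2^{-r}(1+|x|^2)$. Under the original chain, $\mathbb E|X_{j,t}|^4\le CL^4$, and $\mathbb E|X_{j,t}-X_{j,t_k}|^2\le CL^2/n$ on the $k$th interval. Apply (F1) to the whole system of $q$ nodes. The squared distance between the two chains is at most $CqL^6/n$, which is at most $\epsilon^2$ for a polynomial $n$.

For each $k$, the discretized drift is a function of $Cr$ bits, so it is a table of polynomial size. The values of the first $q-1$ discretized nodes at the times $t_k$ form a recursion as in Lemma A.2, with $D=N(q-1)$ and $\lambda=1/n$. A polynomial-size circuit therefore samples their rounded values within total variation $\epsilon$.

These values are independent of the noise of node $q$. Substituting the circuit's output for them turns node $q$ into a circuit SDE of polynomial size. The total error is at most $3\epsilon$. ∎

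### B.5 Proof of Corollary 4.1

Use $n'$ time steps and precision $r'\ge r$, where $n'$ is a multiple of $n$ with $n'\ge Cn/\epsilon^3$, and $2^{r'}\ge Cn'(s+1/\epsilon)$. Both $n'$ and $2^{r'}$ can be taken polynomial.

Let the drift vanish except on the last step before each time $k/n$. On that step use $n'(z_k-[X])$, clipped to $\mathbb D_{r'}$, where $X$ is the position at the start of the step. This is a circuit SDE of polynomial size.

With probability at least $1-\epsilon/2$, we have $\sup|B|\le C/\epsilon$, and the Brownian increments on these $n$ steps are all at most $\epsilon/2$. On this event, induction on $k$ shows that no clipping occurs and that
$$|X_{k/n}-z_k|\le\sqrt N2^{-r'}+\epsilon/2\le\epsilon.$$
Apply Theorem 2.1(a) with accuracy $\epsilon/2$, and use a maximal coupling. ∎

### B.6 Proof of Theorem 4.1

**Part (a).** The law $\mu_n$ belongs to $\mathcal S_S$ and is itself $(n,S)$-modulated, with $S=Cn^2$. Its circuit consists of the $n$ input bits. Apply Theorem B.1.

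**Part (b).** Put $t_k=k/(2n+1)$. Let $U\in\{\pm1\}^n$ record the signs of the first $n$ increments of $X$, and let $U'$ record the signs of the last $n$. Under $\mu_n$, each sign differs from the corresponding $\omega_k$ with probability at most $e^{-8n^2/(2n+1)}\le e^{-2n}$. So the law of $(U,U')$ is within $1/n$ of the uniform law $\mathsf U$ on the diagonal.

For the Neural SDE, let $\pi_x$ be the law of $U'$ given $H_{t_n}=x$. We first show that
$$\|\pi_x-\pi_{x'}\|\le3L^2\sqrt{2n+1}\,|x-x'|.\tag{10}$$
Put $\theta=\min(L^{-2},1/(2n+1))$ and measure time from $t_n$. Start $H$ at $x$. Start $H'$ at $x'$, with the same noise and the additional drift $(H_t-H'_t)/(\theta-t)$. Itô's formula and Gronwall's inequality give
$$\mathbb E|H_t-H'_t|^2\le e^3|x-x'|^2(1-t/\theta)^2,\qquad t<\theta.$$
The process $H'$ solves the original SDE driven by $W'=W+\int u\,dt$, where
$$u_t=\big(\sigma^\top(\sigma\sigma^\top)^{-1}\big)(t,H'_t)\,\frac{H_t-H'_t}{\theta-t},\qquad\mathbb E\int_0^\theta|u_t|^2dt\le\frac{e^3L^2|x-x'|^2}{\theta}.$$
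The relative entropy of the law of $W'$ with respect to Wiener measure is at most half of this expectation (Föllmer, 1985). Also $H'_\theta=H_\theta$. Pinsker's inequality therefore bounds the distance between the transition laws from $x$ and $x'$ at time $\theta$ by the right side of (10). Since $U'$ depends only on $H$ after that time, (10) follows.

We have $\mathbb P(|H_{t_n}|>nL)\le1/n$. Cover the ball of radius $nL$ by $M\le(3nL)^{3D}$ balls of radius $1/(6n^2L^2)$. By the Markov property, $U$ and $U'$ are conditionally independent given $H_{t_n}$. Replace $\pi_{H_{t_n}}$ by its value at the nearest center. By (10), the law of $(U,U')$ is within $2/n$ of a mixture of $M$ product laws,
$$Q=\sum_{i=1}^Mp_i\,\alpha_i\otimes\alpha'_i .$$
Such a mixture has small overlap with $\mathsf U$. By the Cauchy–Schwarz inequality,
$$1-\|Q-\mathsf U\|=\sum_u\min\big(2^{-n},Q(u,u)\big)\le2^{-n/2}\sum_i\sqrt{p_i}\sum_u\sqrt{\alpha_i(u)\alpha'_i(u)}\le\sqrt{M2^{-n}}.$$
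The triangle inequality proves (b).

**Part (c).** For a fixed input $y$, the first $q$ nodes form a diffusion $H$ in $\mathbb R^q$ with $\sigma=I$. Its drift is $2L$-Lipschitz, and $\mathbb E|H_t|\le\sqrt q\,(L+1)$. The last node is thus an elliptic Neural SDE with parameters $(q,2qL)$, and (b) applies. ∎
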